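\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\Cr}{\mathrm{C}}

\title{Depth-Width Trade-offs for Neural Networks\\ from Three Points of a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatziafratis, Nagarajan and Panageas showed that an odd period $p>1$ forces the $t$-th iterate of an interval map to oscillate at least $\rho_p^t$ times, where $\rho_p>\sqrt2$ solves $z^p=2z^{p-2}+1$. They also showed that a map whose Lipschitz constant equals its oscillation rate has iterates that are far in $L^1$ from all small ReLU networks. We give short, self-contained proofs of both statements. The established route to $\rho_p$ uses \v{S}tefan's description of a minimal odd cycle and then the spectrum of a $(p-1)\times(p-1)$ matrix. We use neither. Three points of an arbitrary odd cycle give a recurrence for the number of oscillations, and the bound follows by induction.
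\end{abstract}

\section{Introduction}

A deep neural network (NN) can apply the same function many times, and each application can multiply the number of oscillations in its output. A shallow network has to pay for those oscillations with width. \citet{T15,T16} turned this observation into a depth separation by iterating the tent map. \citet{CNPW} found that an odd cycle suffices to make the oscillations grow exponentially, and \citet{CNP}, from now on CNP, obtained the best possible rate for each odd period, together with separations in $L^1$.

The argument of CNP starts from the exact left-to-right order of all the points of a suitable cycle, which is supplied by a structure theorem from one-dimensional dynamics. This suggests a question:
\begin{center}
\textit{How much of a cycle do we need to see in order to get the sharp trade-off?}
\end{center}
It is enough to locate one gap of the cycle and three points at which the map folds over that gap. This simplifies the proof in two ways:
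\begin{itemize}
\item Any odd cycle will do. We do not pass to the smallest odd period, construct other periodic points, or determine the order of the cycle.
\item No linear algebra is involved. The polynomial $z^p-2z^{p-2}-1$ is read off from three covering relations, which are the same for every $p$, and from the time the gap takes to spread over the cycle.
\end{itemize}

\subsection{Background on dynamical systems}

Throughout, $f:[a,b]\to[a,b]$ is continuous and $f^t$ is its $t$-fold composition. A \emph{cycle of period $p$} is a set $P$ of $p$ points that $f$ permutes cyclically. We say that $f$ \emph{has period $p$} if it has such a cycle. For odd $p>1$, the term \emph{prime period $p$} used by CNP means that, in addition, $f$ has no odd period strictly between $1$ and $p$.

For odd $p>1$, let $\rho_p$ be the unique positive solution of
\begin{equation}\label{eq:rho}
2\rho^{-2}+\rho^{-p}=1.
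\end{equation}
The left side decreases in $\rho$, from which $\sqrt2<\rho_p<2$ and $\rho_{p+2}<\rho_p$. This is the constant of CNP, because
\[
z^p-2z^{p-2}-1=(z+1)\Big(z^{p-1}-z^{p-2}-\sum_{j=0}^{p-3}(-z)^j\Big).
\]

\subsection{Periods, entropy and earlier proofs}

The number $\rho_p$ is classical. By work of \citet{Stefan} and \citet{BGMY}, $\log\rho_p$ is the least topological entropy of a map with period $p$; see the books of \citet{ALM} and \citet{Ruette}. The standard proof, which CNP adapt to oscillations, has two stages. First comes \v{S}tefan's theorem, which says that a cycle of the smallest odd period $p>1$ spirals outwards. Then one computes the spectral radius of the covering graph of that spiral.

Several works shorten or extend parts of this picture. \citet{Du07} gives short derivations of \v{S}tefan cycles. There are direct proofs that an odd period yields a horseshoe for $f^2$ \citep{BC,Du12}, which accounts for the rate $\sqrt2$ but not for $\rho_p$. For neural networks, \citet{BZL} obtain $L^\infty$ bounds from general theorems on entropy, and \citet{SC} use transition matrices to obtain stronger bounds under additional assumptions on the map or the cycle.

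We borrow several ideas. The choice of the gap and the growth of its images come from the standard proof of Sharkovsky's theorem \citep{BGMY}. The importance of a point that stays on its own side of the gap goes back at least to \citet{LMPY}, and we take the block of points that ``switch sides'' from \citet{BH}. A configuration close to our fold is used to produce even periods in \citet[Lemma~6]{Du07}. Bounding $L^1$ error by areas of triangles is due to \citet{T16}, and controlling those areas by the Lipschitz constant is due to CNP. The step that we have not seen elsewhere is the recurrence \eqref{eq:rec}, which extracts the sharp rate from the fold.

\subsection{Our contributions}

We reprove the two main results of CNP, their Theorems~1.2 and~1.3 (restated there as Corollary~3.5 and Theorem~3.2). Write $\Cr_{x,y}(h)$ for the number of times $h$ crosses $[x,y]$, as defined in Section~\ref{sec:prelim}, and $\|\cdot\|_1$ for the $L^1$ norm on $[a,b]$.

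\begin{theorem}[Odd periods give oscillations]\label{thm:osc}
If $f$ has an odd period $p>1$, then there are $x<y$ in $[a,b]$ such that $\Cr_{x,y}(f^t)\ge\rho_p^t$ for every $t\ge0$.
\end{theorem}

\begin{theorem}[Oscillations give $L^1$ separation]\label{thm:l1}
Let $f$ be $\rho$-Lipschitz with $\rho>1$, and let $x<y$. Let $g$ be a ReLU NN with $l$ layers and $u$ units per layer, where $(2u)^l\le\rho^t$.
\begin{enumerate}
\item[(i)] If $\Cr_{x,y}(f^t)\ge\rho^t$, then $\|f^t-g\|_1\ge (y-x)^2/32$.
\item[(ii)] If $\Cr_{x,y}(f^r)=\Theta(\rho^r)$ as $r\to\infty$, then $\|f^t-g\|_1\ge c$ for a constant $c>0$ that does not depend on $t,u,l$ or $g$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:osc} and part (i) give the trade-off: if $f$ has period $p$ and is $\rho_p$-Lipschitz, then a network of depth $l$ needs width greater than $\frac12\rho_p^{t/l}$ to approximate $f^t$ with error below $(y-x)^2/32$. The calculation in CNP takes the constant hidden in $\Theta(\cdot)$ to be $1$, and so corresponds to (i). We include (ii) to cover their statement with an arbitrary hidden constant.

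Two points of wording differ from CNP. They write $\Theta(\rho_p^t)$ in their Corollary~3.5, where what they prove is the lower bound. Also, their notation $c(x,y)$ suppresses the dependence of $c$ on the fixed map $f$. The examples in Section~\ref{sec:examples} show that both readings are forced.

\section{Preliminaries}\label{sec:prelim}

Functions are continuous on $[a,b]$ unless we say otherwise.

\begin{definition}[Crossings]
For $x<y$, a \emph{crossing} of $[x,y]$ by $h$ is an open interval $(c,d)$ such that $\{h(c),h(d)\}=\{x,y\}$ and $x<h<y$ on $(c,d)$. Their number is $\Cr_{x,y}(h)$, and the number contained in a closed interval $I$ is $\Cr_{x,y}(h;I)$.
\end{definition}

Crossings are connected components of $\{x<h<y\}$, so they are disjoint. By uniform continuity there are finitely many.\footnote{CNP do not let successive crossings share an endpoint. Their count lies between $\frac12\Cr_{x,y}(h)$ and $\Cr_{x,y}(h)$, and their count for any $[x',y']\subset(x,y)$ is at least $\Cr_{x,y}(h)$. Hence Theorems~\ref{thm:osc} and~\ref{thm:l1} hold as stated under their convention too.}

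\begin{definition}[Covering]
For closed intervals $I,I'$, we write $I\to I'$ if $f(I)\supseteq I'$.
\end{definition}

We say that $g$ \emph{has $m$ monotone pieces} if $[a,b]$ can be cut into at most $m$ closed intervals on each of which $g$ is weakly monotone. The next two lemmas are standard.

\begin{lemma}[Counting crossings]\label{lem:count}\leavevmode
\begin{enumerate}
\item[(a)] If $h(I)\supseteq[x,y]$, then $\Cr_{x,y}(h;I)\ge1$.
\item[(b)] If $f(I)\supseteq I'$, then $\Cr_{x,y}(h\circ f;I)\ge\Cr_{x,y}(h;I')$.
\item[(c)] If $g$ has $m$ monotone pieces, then $\Cr_{x,y}(g)\le m$. If moreover $g$ takes values in $[a,b]$, then $\Cr_{x,y}(h\circ g)\le m\,(\Cr_{x,y}(h)+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a closest pair of points of $I$ with values $x$ and $y$. By the intermediate value theorem they bound a crossing.

(b) For each crossing $(c,d)\subseteq I'$ by $h$, part (a) gives a crossing of $[c,d]$ by $f$ inside $I$. It is a crossing of $[x,y]$ by $h\circ f$, and it determines $(c,d)$, which is its image under $f$.

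(c) Within a monotone piece the set $\{x<g<y\}$ is an interval, so the piece meets at most one crossing by $g$. At most $m-1$ crossings by $h\circ g$ contain a cut point. Each of the others lies in one piece, and $g$ maps the crossings in a given piece onto distinct crossings by $h$.
\end{proof}

In our networks each of the $l\ge1$ layers has at most $u$ ReLUs and reads the preceding layer. The output is an affine function of the last layer.

\begin{lemma}[cf.\ \citealp{T15}]\label{lem:relu}
Such a network has $m$ monotone pieces for some $m\le\frac34(2u)^l$.
\end{lemma}

\begin{proof}
If $u=1$, the network is a composition of monotone functions, so $m=1$ works. Let $u\ge2$. On an interval where all earlier layers are affine, each unit of the next layer adds at most one breakpoint. This gives at most $(u+1)^l\le\frac34(2u)^l$ affine pieces.
\end{proof}

\section{Lipschitz constant, Oscillations and Periods}

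A crossing by a $K$-Lipschitz function has length at least $(y-x)/K$. If $f$ is $L$-Lipschitz, we therefore have
\begin{equation}\label{eq:upper}
\Cr_{x,y}(f^t)\le\frac{b-a}{y-x}\,L^t .
\end{equation}
We first treat maps that attain this rate. We then show that odd periods produce oscillations, and finish with examples.

\subsection{From oscillations to $L^1$ error}

Every crossing that $g$ fails to imitate costs it the area of a triangle.

\begin{lemma}[Missed crossings]\label{lem:area}
If $h$ is $K$-Lipschitz and $0<\eta<(y-x)/2$, then for every $g$,
\[
\|h-g\|_1\ge\frac{\eta^2}{2K}\big(\Cr_{x,y}(h)-\Cr_{x+\eta,y-\eta}(g)\big).
\]
\end{lemma}

\begin{proof}
Discard each crossing of $[x,y]$ by $h$ that contains a crossing of $[x+\eta,y-\eta]$ by $g$. On any remaining one, Lemma~\ref{lem:count}(a) shows that $g<y-\eta$ throughout or $g>x+\eta$ throughout. Start at the endpoint where $h=y$ in the first case, and where $h=x$ in the second. At distance $z\le\eta/K$ into the crossing we have $|h-g|\ge\eta-Kz$. This integrates to $\eta^2/(2K)$.
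\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}(i)]
By Lemmas~\ref{lem:count}(c) and~\ref{lem:relu}, $g$ crosses any interval at most $\frac34\rho^t$ times. Lemma~\ref{lem:area} with $h=f^t$ and $K=\rho^t$ gives $\|f^t-g\|_1\ge\eta^2/8$. Let $\eta\to(y-x)/2$.
\end{proof}

For (ii), we apply a fixed iterate $f^s$ to both functions, so that the hidden constant appears in both crossing counts.

\begin{proof}[Proof of Theorem~\ref{thm:l1}(ii)]
Let $A=\liminf_r\rho^{-r}\Cr_{x,y}(f^r)\in(0,\infty)$, and fix $s$ such that
\[
\Cr_{x,y}(f^s)+1\le\tfrac98A\rho^s
\qquad\text{and}\qquad
\Cr_{x,y}(f^r)\ge\tfrac78A\rho^r\quad\text{for all }r\ge s.
\]
Fix also $0<\eta<(y-x)/2$ with $\Cr_{x+\eta,y-\eta}(f^s)\le\Cr_{x,y}(f^s)$. Such an $\eta$ exists by compactness: if $f^s$ has $n$ crossings of $[x+\eta,y-\eta]$ for arbitrarily small $\eta$, a subsequential limit gives $n$ intervals with disjoint interiors and endpoint values $x,y$, so $n\le\Cr_{x,y}(f^s)$.

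Clip the values of $g$ to $[a,b]$, which increases neither its error nor its number of monotone pieces. Lemma~\ref{lem:count}(c) gives $\Cr_{x+\eta,y-\eta}(f^s\circ g)\le\frac34\rho^t\cdot\frac98A\rho^s$. By Lemma~\ref{lem:area},
\[
\rho^s\|f^t-g\|_1\ \ge\ \|f^{s+t}-f^s\circ g\|_1\ \ge\ \frac{\eta^2}{2}\Big(\frac78-\frac{27}{32}\Big)A\ =\ \frac{\eta^2A}{64}.
\]
Take $c=\eta^2A/(64\rho^s)$.
\end{proof}

\begin{remark}[Other gates and higher dimensions]
Suppose $g$ is measurable and $[a,b]$ splits into $m$ intervals on each of which $g$ stays on one side of $(x+y)/2$. Discarding the crossings by $f^t$ that contain a cut point, the same triangles give
\[
\|f^t-g\|_1\ge\frac{(y-x)^2}{8\rho^t}\big(\Cr_{x,y}(f^t)-m+1\big).
\]
This $m$ is the quantity that \citet[Lemma~3.2]{T16} bounds for networks of semi-algebraic gates. For the target $(z_1,\dots,z_d)\mapsto f^t(z_1)$, integrate the inequality over lines parallel to the first axis, as he does.
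\end{remark}

\subsection{From periods to oscillations}\label{sec:periods}

Fix a cycle $P$ of odd period $p>1$. Since $P$ is a single orbit,
\begin{equation}\tag{$*$}\label{eq:star}
\text{no nonempty proper subset of $P$ is mapped into itself.}
\end{equation}
Let $x$ be the largest point of $P$ with $f(x)>x$, and let $y$ be the next point of $P$. They exist because $\min P$ moves right and $\max P$ moves left. Then $f(x)\ge y$ and $f(y)\le x$, so the intervals $f^k([x,y])$ increase with $k$. They start with two points of $P$ and, by \eqref{eq:star}, gain at least one at each step until they contain all $p$. Thus
\begin{equation}\label{eq:spread}
f^k([x,y])\supseteq[x,y]\quad\text{for all }k\ge0,
\qquad
f^{p-2}([x,y])\supseteq[\min P,\max P].
\end{equation}
Conjugating $f$ by the reflection $z\mapsto a+b-z$, and reflecting $P$ and $[x,y]$ with it, preserves the inequalities $f(x)\ge y$ and $f(y)\le x$, the inclusions \eqref{eq:spread} and the crossing counts.

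\begin{lemma}[Fold]\label{lem:fold}
After a reflection if necessary, there are $\alpha<\beta<\gamma$ in $P$ with $[x,y]\subseteq[\alpha,\gamma]$ and
\[
f(\alpha)\le x,\qquad f(\beta)\ge\gamma,\qquad f(\gamma)\le\alpha .
\]
\end{lemma}

\begin{proof}
Say that a point of $P$ \emph{switches} if $f$ sends it to the other side of the gap $(x,y)$. Both $x$ and $y$ switch, but not every point does, because $p$ is odd. Let $S$ be the maximal block of consecutive switching points of $P$ that contains $x$ and $y$. By \eqref{eq:star}, some point of $S$ is mapped outside $S$. After a reflection, it is mapped to the left of $S$.

Let $\alpha$ be the point of $P$ immediately to the left of $S$. It does not switch, so $f(\alpha)\le x$. Let $\gamma$ be the smallest point of $S$ with $f(\gamma)\le\alpha$. It switches, so $\gamma\ge y$. The set $P\cap(\alpha,\gamma)\subseteq S$ contains $x$, so by \eqref{eq:star} one of its points $\beta$ is mapped outside $(\alpha,\gamma)$. The minimality of $\gamma$ leaves only $f(\beta)\ge\gamma$.
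\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osc}]
The fold, together with $f(x)\ge y$, gives three covering relations:
\[
[\alpha,\beta]\to[x,\gamma],\qquad
[\beta,\gamma]\to[\alpha,\gamma],\qquad
[x,\gamma]\to[\alpha,y].
\]
Write $N_t[c,d]=\Cr_{x,y}(f^t;[c,d])$ and $n_t=N_t[\alpha,\gamma]$. By Lemma~\ref{lem:count}(b),
\begin{equation}\label{eq:step}
n_{t+1}\ge n_t+N_t[x,\gamma],
\qquad
N_{t+1}[x,\gamma]\ge N_t[\alpha,y].
\end{equation}
No crossing by $f^t$ contains $x$ or $y$, since $f^t(x)$ and $f^t(y)$ belong to $P$ and hence lie outside $(x,y)$. So each crossing in $[\alpha,\gamma]$ lies in exactly one of $[\alpha,x]$, $[x,y]$, $[y,\gamma]$, and \eqref{eq:step} yields
\begin{equation}\label{eq:rec}
n_{t+2}\ \ge\ n_t+N_t[x,\gamma]+N_t[\alpha,y]\ =\ 2n_t+N_t[x,y].
\end{equation}
By \eqref{eq:spread} and Lemma~\ref{lem:count}(a), the last term is at least $1$. For $t\ge p-2$ it is at least $n_{t+2-p}$, by \eqref{eq:spread} and Lemma~\ref{lem:count}(b) applied to $f^{p-2}$.

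Put $\rho=\rho_p$. We show by induction that $n_t\ge\rho^t$. We have $n_0=1$, and $n_1\ge2>\rho$ by \eqref{eq:step}. Suppose the claim holds up to $t+1$. Then $N_t[x,y]\ge\rho^{t+2-p}$, by the first of the two bounds above if $t<p-2$ and by the second otherwise. Now \eqref{eq:rec} and \eqref{eq:rho} give
\[
n_{t+2}\ge2\rho^t+\rho^{t+2-p}=\rho^{t+2}.\qedhere
\]
\end{proof}

\subsection{Tightness and examples}\label{sec:examples}

The extremal maps of CNP (their Lemma~3.6) can be checked by writing down the cycle. The same cycle is computed in other coordinates by \citet{Ruette19}.

\begin{lemma}\label{lem:example}
Let $p>1$ be odd and $\rho=\rho_p$. The $\rho$-Lipschitz map $f(z)=\rho|z|-1$ of $[-1,1]$ has prime period $p$.
\end{lemma}

\begin{proof}
Consider the $p$ distinct numbers
\[
w_j=\frac{(-\rho)^j-1}{\rho+1},\qquad 3-p\le j\le2 .
\]
For $j\le1$ we have $w_j\le0$, so $f(w_j)=-\rho w_j-1=w_{j+1}$. Next, $w_2=\rho-1>0$, and $\rho^3-2\rho=\rho^{3-p}$ by \eqref{eq:rho}. As $3-p$ is even,
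\[
f(w_2)=\rho^2-\rho-1=\frac{\rho^3-2\rho-1}{\rho+1}=w_{3-p}.
\]
So the orbit of $w_0=0$ is a cycle of period $p$. An odd period $q$ with $1<q<p$ would give oscillations at rate $\rho_q>\rho$ by Theorem~\ref{thm:osc}, contradicting \eqref{eq:upper}.
\end{proof}

By \eqref{eq:upper}, these maps show that the base $\rho_p$ in Theorem~\ref{thm:osc} cannot be increased. Their iterates $f^t$ are networks with $t$ layers of two ReLUs, so Theorem~\ref{thm:l1}(i) separates depths for every odd $p>1$.

\begin{remark}[The period gives no upper bound]
The map $2|z|-1$ has the $3$-cycle $\{\frac17,-\frac57,\frac37\}$. Its $t$-th iterate crosses every subinterval of $[-1,1]$ exactly $2^t$ times, which is not $O(\rho_3^t)$.
\end{remark}

\begin{remark}[The constant in (ii) must depend on $f$]
Let $\rho\ge16$ be an even integer. Let the graph of $f:[0,1]\to[0,1]$ consist of one tent of height $1$ over $[0,2/\rho]$, followed by $\rho(\rho-2)/2$ tents of height $1/\rho$, all with slopes $\pm\rho$. Each side of the large tent covers $[0,1]$ under $f$, and each side of a small tent does so under $f^2$. Hence $k_t=\Cr_{0,1}(f^t)$ satisfies $k_t\ge2k_{t-1}+\rho(\rho-2)k_{t-2}$. Induction and \eqref{eq:upper} give $\rho^{t-1}\le k_t\le\rho^t$. Yet for $t=1$ the zero network has error $\|f\|_1\le2/\rho$, which tends to $0$ while $x=0$ and $y=1$ stay fixed.
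\end{remark}

\section{Discussion}

The recurrence \eqref{eq:rec} gives a meaning to each term of $\rho^p=2\rho^{p-2}+1$. The fold doubles the number of crossings every two steps, whatever the period, and this is the source of the universal base $\sqrt2$ found by CNP. The intervals $[\alpha,y]$ and $[x,\gamma]$ overlap in one extra copy of the gap, which spreads over the whole cycle in at most $p-2$ further steps. This raises the base from $\sqrt2$ to $\rho_p$.

Periods of the form $2^dp$, with $p>1$ odd, need no separate argument. In that case $f^{2^d}$ has period $p$, so Theorem~\ref{thm:osc} gives $x<y$ with $\Cr_{x,y}(f^{2^dt})\ge\rho_p^t$ for all $t$.

\end{document}
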